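# Graph neural networks extrapolate exactly for min-plus dynamic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that fits a finite training set can be wrong almost anywhere else. For shortest paths, Nerem, Chen, Dasgupta and Wang showed that algorithmic alignment and regularization can rule this out, and they asked which other algorithms admit such a guarantee. We prove that every min-plus dynamic program that runs by message passing does, after adding at most one dummy input feature. Each such program has a finite training set on which a graph neural network (GNN) attaining the least possible path-norm-regularized loss computes the program exactly on all graphs. A loss within $\epsilon$ of this value gives error $O(\epsilon)$. Only final answers are supervised, and the same training set works for ReLU networks of every width and depth, with weights of either sign. For a large class of programs, including finite-horizon value iteration, three examples suffice. For the standard Bellman recursion, a weight-tied GNN with state dimension $d$ that minimizes the loss on $4d+2$ labels remains exact for any number of iterations. Finally, we show that alignment is essential. Allowing one max gate does not change what the networks can express, but raises the number of examples needed for $K$ steps of Bellman–Ford from two to $2^{\Omega(K)}$.

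## 1 Introduction

An algorithm is correct on all inputs, while a trained network has been checked on finitely many. The gap is especially wide for graph problems, where models are fitted to small instances and then applied to much larger ones. More data cannot close it, since a few spare ReLU neurons can hide an error between any finite set of test points [11].

Nerem et al. [9] closed this gap for one algorithm. They proved that a min-aggregation GNN which minimizes an $L_0$-regularized loss on a small training set executes $K$ steps of Bellman–Ford (BF) on every graph. Their proof finds the exact number of nonzero parameters that BF requires and then describes all networks of that size. They ask whether similar guarantees hold for other dynamic programs. Repeating their argument would require an exact circuit lower bound for each program, so a general answer needs a different mechanism.

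> Low training loss can certify out-of-distribution correctness for all message-passing min-plus dynamic programs. One example and the regularizer force the network to be monotone and concave. Finitely many further examples then determine it on all graphs.

The basic example is the *Bellman recursion*
$$
f_0(v)=x_{v,1},\qquad f_{t+1}(v)=\min_{e\in E(v)}\Big\{\gamma\cdot x_e+\sum_{i=1}^r f_t(u_i(e))\Big\},\tag{1}
$$
where $\gamma\ge 0$ is a fixed nonzero vector. A node $v$ is a subproblem, and an incoming edge $e$ reduces it to subproblems $u_1(e),\dots,u_r(e)$ at cost $\gamma\cdot x_e$. For $r=1$, with zero-weight loops, this is BF. On the appropriate graph of subproblems it gives Viterbi decoding, edit distance, weighted parsing and matrix-chain multiplication. General programs may also store many quantities at each node, combine them differently in each round, and take expectations as well as minima.

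**Contribution.** We prove three main results.

1. Every such program has a finite training set that certifies the trained network on all graphs (Theorem 2.4). The network receives no labels for the program's intermediate quantities.
2. For (1), a recurrent network trained for boundedly many iterations is exact for all iterations (Theorem 2.5).
3. Two classes of networks with the same expressive power can need a constant and an exponential number of examples, respectively (Theorem 3.1).

### 1.1 Related work

**Neural algorithmic alignment.** The correspondence between GNNs and dynamic programming was developed in [15, 3]. Besides [9], the closest results are those of Wittig et al. [14] and Numeroso [10].

Wittig et al. obtain a BF guarantee with a differentiable penalty and $K+1$ examples. It assumes one coordinate before aggregation, and they conjecture that a suitable training graph removes this assumption (see the discussion in [10]). Our toy example removes it, for a different penalty and training set.

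Numeroso treats pure dynamic programs with finitely many shared rules. He shows that an exact program can be *extracted* from an accurate network with linear messages and nonnegative weights. His result needs no penalty and tolerates training error, but the network itself may still fail on large inputs. We allow signed weights and nonlinear MLPs, and our guarantee concerns the network's own output. Both papers test a network by offering it several routes of equal cost, and we borrow this idea.

**Size generalization.** GNNs that fit small graphs can fail on large ones [16]. Wittig et al. [14] give general approximate guarantees by training on a metric cover of the input space, which grows as the desired error shrinks. Our training set does not depend on the desired error. Fetrat Qharabagh et al. [4] obtain exact execution in the neural tangent kernel regime, for bounded degree and precision, by training on the algorithm's local instructions.

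**Monotone and concave models.** Our penalty is the path norm of [8], extended to min gates. Sign constraints are a standard way to obtain convexity [1], and they connect networks to tropical circuits with scalar multiplication [5]. Preservation properties of positive-weight GNNs are studied in [12]. Our test graphs are numerical analogues of finite homomorphism dualities [7] and of the examples that characterize conjunctive queries [2]. Their construction uses the basis decomposition of parametric linear programming [13]. Choosing examples that determine a target is the teaching model of [6].

## 2 Extrapolation Guarantees

### 2.1 Model

Fix a feature dimension $n$, an arity $r$, and $q$ edge types. Each type is declared to be a *min type* or a *sum type*.

A graph $G$ has finitely many nodes. Each node $v$ has a nonempty finite set $E_\tau(v)$ of incoming edges of each type $\tau$, and each edge $e$ has tails $u_1(e),\dots,u_r(e)$. Loops and parallel edges are allowed. Nodes and edges carry features $x_v,x_e\in\mathbb R^n_{\ge0}$, and each sum-type edge has a multiplier $p_e\ge0$. The multipliers let us express sums, means and expectations. Undirected graphs are represented by pairs of opposite edges.

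Let $B(G)$ be the maximum of $1$ and all feature entries. Let $\Delta(G)$ be the maximum of $1$ and all totals $\sum_{e\in E_\tau(v)}p_e$ over sum types. Thus $\Delta(G)=1$ when only minima, means and expectations occur.

**Definition 2.1.** A *network* is a finite acyclic circuit. Each of its units is a *node unit*, with a value at every node, or an *edge unit*, with a value at every edge. The output is a node unit. The permitted units and their *path norms* $R$ are listed below, where $\sigma$ is the ReLU.

| Unit | Value | Path norm |
|---|---|---|
| Input | a coordinate of $x_v$ or $x_e$ | $1$ |
| Neuron | $\sigma(b+\sum_j w_jg_j)$ | $\lvert b\rvert+\sum_j\lvert w_j\rvert R(g_j)$ |
| Min gate | $\min(g_1,g_2)$ | $\max(R(g_1),R(g_2))$ |
| Read | $e\mapsto g(u_i(e))$ | $R(g)$ |
| Aggregation, min type | $v\mapsto\min_{e\in E_\tau(v)}g(e)$ | $R(g)$ |
| Aggregation, sum type | $v\mapsto\sum_{e\in E_\tau(v)}p_e\,g(e)$ | $R(g)$ |

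Neurons and min gates combine units at the same node or at the same edge. The number of *rounds* of a unit is the largest number of aggregations on a path ending at it. A network without min gates is *gate-free*.

The MinAgg GNNs of [9] are gate-free networks with $n=r=q=1$. For gate-free networks, $R$ is the usual $\ell_1$ path norm. It can be computed in one pass through the circuit and does not depend on the target algorithm.

**Definition 2.2.** A unit is *positive* if its circuit has nonnegative weights and zero biases. A *dynamic program* is a positive node unit. It is *balanced* if the two arguments of each of its min gates have equal path norm.

The ReLUs of a dynamic program have no effect, so it uses only minima, sums and nonnegative coefficients. Additive constants can be supplied as features. Recursion (1) is a gate-free example. So is finite-horizon value iteration for a Markov decision process with nonnegative costs, using min-type edges for actions and sum-type edges for transitions.

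Gate-free programs are balanced. Any other program can be balanced with one dummy feature $z$: if $R(g_1)<R(g_2)$, replace $\min(g_1,g_2)$ by
$$\min\big(g_1+(R(g_2)-R(g_1))z,\ g_2\big).$$
Setting $z=0$ at test time recovers the original program.

Let $\Omega_t$ be the graph with one node and one loop of each type, with all features equal to $t$ and all multipliers equal to $1$. By induction on its circuit, a balanced program satisfies $R(f)=f(\Omega_1)$.

A training set $\mathcal T$ consists of $M$ rooted graphs $(G,v)$, each labelled by the single number $f(G,v)$. The loss of a network $g$ is
$$
\mathcal L(g)=\frac1M\sum_{(G,v)\in\mathcal T}|g(G,v)-f(G,v)|+\eta R(g),\qquad 0<\eta\le\frac1M.\tag{2}
$$

### 2.2 Toy Example

Consider (1), with a single edge type, which is a min type. Let $\mathbf e_j$ denote a standard basis vector. Define a graph $Q_K$ on nodes $o,v_0,\dots,v_K$ as follows, with all unspecified features equal to zero.

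- The node $o$ has one loop.
- The node $v_0$ has features $\mathbf e_1$ and one incoming edge with all tails at $o$.
- For $k\ge1$ and each $i\le r$, the node $v_k$ has an incoming edge with $i$th tail $v_{k-1}$ and all other tails $o$.
- For $k\ge1$ and each $j$ with $\gamma_j>0$, it also has an incoming edge with features $\mathbf e_j/\gamma_j$ and all tails $o$.

Every solution of subproblem $v_k$ pays one unit of cost, and $f_k(Q_K,v_k)=1$.

**Theorem 2.3.** *Let the target be $f_K$ and let $\mathcal T=\{\Omega_2,(Q_K,v_K)\}$. The minimum of $\mathcal L$ over all networks is $\eta f_K(\Omega_1)$. Every network $g$ whose loss is within $\epsilon$ of this minimum satisfies*
$$|g(G,v)-f_K(G,v)|\le C\,\frac{\epsilon}{\eta}\,B(G)$$
*on all rooted graphs, where $C$ depends only on $K$, $r$ and $\gamma$.*

*Proof Sketch.* Take $\epsilon=0$. On $\Omega_2$ the network outputs the largest value that its path norm permits, so its biases and negative weights can be deleted. It is then monotone and concave in the features. Concavity makes $Q_K$ the graph on which it underestimates the most, so $g\ge f_K$ everywhere.

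On a tree representing a single solution, $g-f_K$ is now concave and nonnegative. It vanishes at the interior point where all features equal $2$, so it vanishes identically. Adding further edges can only decrease $g$, which gives $g\le f_K$. The full proof is in Appendix B. ∎

### 2.3 Main Result

**Theorem 2.4.** *Let $f$ be a balanced dynamic program with $K$ rounds. There are a finite training set $\mathcal T_f$ and a constant $C_f$ with the following property. For every finite $\mathcal T\supseteq\mathcal T_f$, the minimum of $\mathcal L$ over all networks is $\eta f(\Omega_1)$. If a network $g$ with $L$ rounds has loss within $\epsilon$ of this minimum, then on every rooted graph*
$$
|g(G,v)-f(G,v)|\le C_f\,\frac{\epsilon}{\eta}\,B(G)\,\Delta(G)^{K+L+1}.\tag{3}
$$
*In particular, $g=f$ on all graphs when $\epsilon=0$. Moreover:*

*(a) If $f$ is gate-free and its last operation is a min aggregation, then $|\mathcal T_f|\le3$.*

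*(b) In general, $\mathcal T_f$ has at most $2^{s^{O(K+1)}}$ nodes and edges in total, where $s\ge2$ bounds $n,r,q$ and the number of units of $f$.*

Neither $\mathcal T_f$ nor $C_f$ depends on the trained network. The minimum is attained in any architecture that can hold the circuit of $f$. Since its value is known, the hypothesis can be checked on a trained model, however that model was found. When $\Delta(G)=1$, the bound depends on the test graph only through its largest feature.

*Proof Sketch.*

1. **Removing signs.** The difference $R(g)-g(\Omega_2)/2$ bounds the effect, on every graph, of deleting all biases and negative weights. Low loss makes this difference small.
2. **Bounding from below.** Fix the values that $f$ aggregates at a node. The edges compatible with these values form polyhedra, and a concave monotone message is smallest at their vertices. Applying this in each round gives finitely many graphs that detect any underestimate by any positive network.
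3. **Bounding from above.** Keep the edges at which $f$ attains its minima, and merge summands on which $f$ is linear. This preserves $f$ and can only increase a positive network. The resulting graphs lie in finitely many cones, and one interior point tests each cone.

The full proof is in Appendices B and C. ∎

### 2.4 Unboundedly Many Iterations

Theorem 2.4 fixes the number of rounds. In practice one also wants to run a weight-tied network for longer than it was trained. A *recurrent MinAgg GNN* has states $h_v^t\in\mathbb R^d$ and outputs $g_t(v)=\mathrm{Dec}(h^t_v)$, where
$$
h^0_v=\mathrm{Enc}(x_v),\qquad
h^{t+1}_v=\mathrm{Up}\Big(h^t_v,\ \min_{e\in E(v)}\mathrm{Agg}\big(x_e,h^t_{u_1(e)},\dots,h^t_{u_r(e)}\big)\Big).
$$
The minimum is coordinatewise. The four maps are MLPs of any width and depth, with a ReLU after every layer as in [9]. The states receive no supervision.

**Theorem 2.5.** *Let $\mathcal L_t$ be the loss (2) of the unrolled network $g_t$, with target $f_t$ from (1) and training set $\{\Omega_2,(Q_{2d},v_t)\}$. Every global minimizer of $\sum_{t=0}^{2d}\mathcal L_t$ satisfies $g_t=f_t$ on all graphs, for every $t\ge0$.*

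The data consist of $4d+2$ labels on $2d+3$ nodes.

*Proof Sketch.* A bias or negative weight that can ever reach the output can do so within $2d$ iterations, so the network may be taken to be positive. Each coordinate of the message that contributes to the output must then be a multiple of the true Bellman message. A dimension count shows that these relations reproduce themselves after at most $d$ iterations. The full proof is in Appendix D. ∎

## 3 Lower Bounds

Suppose we also allow *max gates*, with path norm $\max(R(g_1),R(g_2))$. Since $\max(g_1,g_2)=g_1+\sigma(g_2-g_1)$, this adds no new functions. It changes only their price under the regularizer.

**Theorem 3.1.** *Let $f_K$ be $K$ steps of BF, that is, (1) with $n=r=\gamma=1$. For every training set of $M$ rooted graphs there is a network $g$ with at most one max gate such that $g=f_K$ on the training set, $R(g)=R(f_K)$, and on some path graph*
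$$g\ \ge\ \frac{K+1}{2\log_2(2M)}\,f_K>0.$$

Thus $g$ has the same loss as the correct program. Excluding such networks even up to a factor of two takes $2^{\Omega(K)}$ examples, whereas two examples give exactness in Theorem 2.3.

*Proof.* Put $N=K+1=R(f_K)$ and $m=\lfloor\log_2M\rfloor+1$. If $m\ge N/2$, take $g=f_K$. Assume therefore that $m<N/2$.

A $K$-edge walk ending at the root has costs $c_0,\dots,c_K$, namely the feature of its first node followed by its edge weights. Let $\mu_j$ be the minimum of $c_j$ over all such walks. Repeated reads and min aggregations compute $\mu_j$ with path norm $1$. For $Y\subseteq\{0,\dots,K\}$ with $|Y|=m$, set
$$g_Y=\max\Big(f_K,\ \frac N2\min_{j\in Y}\mu_j\Big).$$
Then $R(g_Y)=N$.

Fix an optimal walk in a training graph. If $g_Y\ne f_K$ on that graph, then $Y$ is contained in $\{j:c_j>\frac2N\sum_ic_i\}$, a set with fewer than $N/2$ elements. A uniformly random $Y$ has this property with probability at most $2^{-m}<1/M$. Hence some $g_Y$ fits all the examples.

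Take the directed $K$-edge path, with a loop at its first node, whose costs are the indicator vector of $Y$. There $f_K=m$ and $g_Y=N/2$. ∎

For general programs, the doubly exponential dependence on $K$ in Theorem 2.4(b) is necessary.

**Proposition 3.2.** *There is a balanced program $F_K$ with $K$ rounds and $O(K+1)$ units such that, on any set of fewer than $2^{2^K}$ examples, some network $g\ne F_K$ has the same loss as $F_K$.*

*Proof.* Take $n=r=2$ and define
$$F_0=\min(x_{v,1},x_{v,2}),\qquad F_{k+1}=\min_e\{F_k(u_1(e))+F_k(u_2(e))\}.$$
For words over $\{1,2\}$ whose length is a power of two, define $F^{i}=x_{v,i}$ and, for $\pi,\pi'$ of equal length,
$$F^{\pi\pi'}=\min_e\{F^\pi(u_1(e))+F^{\pi'}(u_2(e))\}.$$
By distributivity, $F_K$ is the minimum of $F^\pi$ over the $2^{2^K}$ words of length $2^K$. Some word $\pi$ is the unique minimizer on no training example. The network $g=\min_{\pi'\ne\pi}F^{\pi'}$ fits the data and has the same path norm $2^K$ as $F_K$.

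On the complete binary tree of depth $K$, give leaf $j$ a loop, feature $0$ in coordinate $\pi_j$, and feature $1$ in the other coordinate. There $F_K=0$ and $g=1$. ∎

The training horizon in Theorem 2.5 is also optimal up to a factor of two. Consider a network with state coordinates $0,\dots,d-1$, all initialized to $x_{v,1}$. In each iteration it sets coordinate $0$ to zero and computes coordinate $k\ge1$ by applying (1) to coordinate $k-1$. It outputs coordinate $d-1$. This network has the same values and path norm as $f_t$ for $t\le d-1$, but is wrong at $t=d$.

## 4 Discussion

These results give algorithmic alignment a precise role. In a min-aggregation network, the circuits that use their path norm without waste are dynamic programs. Such circuits are concave, and concavity lets finitely many values control all others. A max gate at the same price breaks this link, and Theorem 3.1 measures the cost.

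The guarantees have limits. We do not prove that gradient descent reaches low loss. Our training graphs are designed for the target: they are directed, may contain loops of nonzero weight, and may be large even when there are only three of them. The error in (3) scales with the largest input feature, whereas the BF bound of [9] is multiplicative. Theorem 2.5 concerns exact minimizers only. Programs that use subtraction, or both minima and maxima, are outside our class, and it remains open which of them admit similar certificates.

## A Definitions and notation

We use three sorts of *objects*.

- A *node object* is a rooted graph.
- An *edge object* is a feature vector together with $r$ node objects, its tails.
- A *bundle* of type $\tau$ is a nonempty finite list of edge objects, with multipliers if $\tau$ is a sum type.

The value of an edge unit on a bundle is its aggregate, that is, its minimum or weighted sum according to the type. Every node, edge and set $E_\tau(v)$ of a graph defines an object. Conversely, a feature vector and one bundle of each type can be assembled into a node object by attaching disjoint copies to a new root. This changes no values inside the copies.

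A *shape* $S$ is an object with its features erased, and $S(x)$ is the object with feature assignment $x\ge0$. For an object $a$ and $t\ge0$, the object $ta$ has all features multiplied by $t$ and the same multipliers.

Write $a\preceq a'$ if $g(a)\le g(a')$ for every positive unit $g$ of the appropriate sort. Write $a\preceq_La'$ if this holds for those with at most $L$ rounds. Two objects are *equivalent* if all positive units agree on them.

**Fact A.1.**

1. *For positive $g$, the map $x\mapsto g(S(x))$ is nondecreasing, positively homogeneous and superadditive. In particular, it is concave and vanishes at $0$.*
2. *If two node objects have root features $x\le x'$ and bundles $\beta_\tau\preceq\beta'_\tau$ for all $\tau$, then the first is $\preceq$ the second. The same holds for edge objects and their tails, and for $\preceq_L$.*
3. *Let $g$ have at most $\ell$ rounds, and put $Z=B(G)\Delta(G)^\ell$. Then $0\le g\le ZR(g)$ on $G$. If $g$ is positive, then also $g\le Z\,g(\Omega_1)$ on $G$.*

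*Proof.* Each statement follows by induction on the circuit. The properties in (1) are preserved by minima and nonnegative linear combinations. These operations are monotone, which gives (2). In (3), a bias contributes at most $|b|\le|b|Z$, and each aggregation costs a factor of at most $\Delta(G)$. ∎

Here the value of an edge unit on $\Omega_t$ means its common value on the loops.

## B Warm-up: Two examples determine the Bellman recursion

The first two lemmas apply to all programs and are used again in Appendix C.

### B.1 Removing signs

For a unit $g$, put $c(g)=g(\Omega_2)/2$ and define its *defect* by $D(g)=R(g)-c(g)$. Fact A.1(3) gives $D(g)\ge0$. Let $g^+$ be the positive unit obtained by replacing all biases and negative weights in the circuit of $g$ by zero. Then $R(g^+)\le R(g)$.

**Lemma B.1.** *If $g$ has at most $\ell$ rounds, then $|g-g^+|\le2D(g)B(G)\Delta(G)^\ell$ on every graph $G$.*

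*Proof.* We use induction on the circuit, and write $Z=B(G)\Delta(G)^\ell$. Inputs are unchanged. Reads and aggregations preserve the defect. A read does not increase the largest error, and an aggregation increases it by a factor of at most $\Delta(G)$.

A min gate has defect $\max_iR(g_i)-\min_ic(g_i)\ge\max_iD(g_i)$. Its error is at most the larger error of its two arguments.

Now let $g=\sigma(b+\sum_jw_jg_j)$. If $c(g)=0$, then $D(g)=R(g)$, and both $g$ and $g^+$ lie in $[0,ZR(g)]$. Otherwise $c(g)=b/2+\sum_jw_jc(g_j)$, so
$$
D(g)=\Big(|b|-\frac b2\Big)+\sum_{w_j>0}w_jD(g_j)+\sum_{w_j<0}|w_j|\big(R(g_j)+c(g_j)\big).\tag{4}
$$
Since $\sigma$ is 1-Lipschitz and $Z\geq1$,
$$
|g-g^+|\le|b|+2Z\sum_{w_j>0}w_jD(g_j)+Z\sum_{w_j<0}|w_j|R(g_j)\le2ZD(g).\qquad∎
$$

### B.2 From tests to extrapolation

**Definition B.2.** Let $f$ be a program with $K$ rounds.

A *lower test set* is a finite set $\mathcal H$ of node objects on which $f=1$, such that
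$$g(a)\ge f(a)\min_{H\in\mathcal H}g(H)$$
for every positive node unit $g$ and every $a$ with $f(a)>0$. It may be empty if $f\equiv0$.

An *upper cover* is a finite family of pairs $(S_i,\mathcal C_i)$, where $\mathcal C_i$ is a polyhedral cone of nonnegative feature assignments on which $x\mapsto f(S_i(x))$ is linear. We require that for every $L$ and every $a=(G,v)$ there are $i$ and $x\in\mathcal C_i$ with
$$a\preceq_LS_i(x),\qquad f(S_i(x))=f(a),\qquad\|x\|_\infty\le B(G)\Delta(G)^{K+L+1}.$$

A *center* of $\mathcal C_i$ is a point $\bar x_i$ such that $\bar x_i-x\in\mathcal C_i$ for all $x\in\mathcal C_i$ with $\|x\|_\infty\le1$. Any sufficiently large multiple of a relative interior point is a center.

**Lemma B.3.** *Let $f$ be balanced, with a lower test set $\mathcal H$ and an upper cover with centers $\bar x_i$. Let $\mathcal T_f$ be a finite set of rooted graphs with $\Delta=1$. Suppose it contains $\Omega_2$, a graph equivalent to each $H\in\mathcal H$, and a graph equivalent to each $S_i(\bar x_i)$.*

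*Then for every finite $\mathcal T\supseteq\mathcal T_f$ the minimum loss is $\eta f(\Omega_1)$. Every network within $\epsilon$ of this minimum satisfies (3) and has $D(g)\le\epsilon/\eta$.*

*Proof.* Let $E=\sum_{\mathcal T}|g-f|$. Since $\Omega_2\in\mathcal T$ and $f(\Omega_2)=2f(\Omega_1)$, we have $R(g)\ge D(g)+f(\Omega_1)-E/2$. Using $1/M\ge\eta$ gives
$$
\mathcal L(g)-\eta f(\Omega_1)\ge\frac\eta2\big(E+2D(g)\big)\ge0.\tag{5}
$$
The circuit of $f$ attains equality. This proves the claims about the minimum and the defect.

Let $B_0$ be the largest value of $B$ on $\mathcal T_f$, and put
$$\delta=E+2B_0D(g),\qquad F=\max_if(S_i(\bar x_i)).$$
By Lemma B.1, $|g^+-f|\le\delta$ on $\mathcal T_f$. As both $g^+$ and $f$ are positive, the same bound holds on $\mathcal H$ and at the centers. The lower tests give
$$g^+\ge(1-\delta)f\quad\text{on all graphs}.\tag{6}$$

Fix $a=(G,v)$, put $Z=B(G)\Delta(G)^{K+L+1}$, and choose $i$ and $x$ from the upper cover. We omit the shape $S_i$ from the notation. The point $Z\bar x_i-x$ lies in $\mathcal C_i$, so
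$$0\le f(Z\bar x_i-x)=Zf(\bar x_i)-f(a).$$
In particular, $f(a)\le ZF$. By superadditivity and (6),
$$
\begin{aligned}
g^+(a)\le g^+(x)&\le Zg^+(\bar x_i)-g^+(Z\bar x_i-x)\\
&\le Z\big(f(\bar x_i)+\delta\big)-(1-\delta)\big(Zf(\bar x_i)-f(a)\big)\\
&\le f(a)+\delta(1+F)Z.
\end{aligned}
$$
Together with (6), this gives $|g^+(a)-f(a)|\le\delta(1+F)Z$. Applying Lemma B.1 once more,
$$|g(a)-f(a)|\le\big(2D(g)+\delta(1+F)\big)Z\le B_0(2+F)\big(E+2D(g)\big)Z.$$
By (5), inequality (3) holds with $C_f=2B_0(2+F)$. ∎

### B.3 Proof of Theorem 2.3

**Lower test.** Write $H_k=(Q_K,v_k)$. We show by induction that
$$f_k(v)\,H_k\preceq(G,v)\quad\text{for all }(G,v).$$
For $k=0$ this follows from Fact A.1(2), because all positive units vanish on the bundle of $v_0$.

Let $k\ge1$, let $e\in E(v)$, and let $\varphi$ be a positive edge unit. Replace each tail $u_i(e)$ by a separate copy of $f_{k-1}(u_i(e))H_{k-1}$. By induction, this does not increase $\varphi$. Now split the feature assignment into the individual coordinates of $x_e$ and the individual tails, and discard the coordinates with $\gamma_j=0$.

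Each part is equivalent to a multiple of an edge entering $v_k$. The multiples are $\gamma_jx_{e,j}$ and $f_{k-1}(u_i(e))$. Superadditivity gives
$$
\varphi(e)\ge\Big(\gamma\cdot x_e+\sum_if_{k-1}(u_i(e))\Big)\min_{e'\in E(v_k)}\varphi(e')\ge f_k(v)\min_{e'\in E(v_k)}\varphi(e').
$$
Taking the minimum over $e$ and applying Fact A.1(2) completes the induction. Hence $\{H_K\}$ is a lower test set.

**Upper cover.** We define node objects $T_k(v)$, each with root features $x_v$ and a single incoming edge. For $k=0$, this edge is a copy of the loop of $\Omega_{B(G)}$, viewed as an edge object. For $k\ge1$, choose an edge $e$ attaining $f_k(v)$, keep its features, and give it tails $T_{k-1}(u_i(e))$.

Deleting edges from a min-type bundle can only increase its values. By Fact A.1(2) and (3) and induction, $(G,v)\preceq T_k(v)$ and $f_k(T_k(v))=f_k(v)$. All features of $T_k(v)$ are at most $B(G)$.

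The shape of $T_K(v)$ does not depend on $(G,v)$. Each of its nodes has one incoming edge, so $f_K$ is linear on the whole nonnegative orthant. The assignment with all entries $2$ is a center, and it gives an object equivalent to $\Omega_2$. Lemma B.3 now applies. ∎

## C Regularized GNNs implement every dynamic program

### C.1 Profiles

Fix the circuit of $f$, discarding units that do not feed into the output. For $\ell\ge0$, the *level-$\ell$ profile* of a node or edge object lists the values of all units of that sort in the circuit with at most $\ell$ rounds. We include the constant zero unit in every edge profile, and the level-$(-1)$ edge profile consists of this unit alone. The profile of a bundle is the aggregate of its edge profiles.

Both constructions below proceed through the stages
$$
\text{edges}_{-1}\to\text{bundles}_{-1}\to\text{nodes}_0\to\text{edges}_0\to\text{bundles}_0\to\cdots\to\text{nodes}_K.
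$$
At a node or edge stage, the new profile is computed from the object's own features and the profiles of its parts. This computation uses only nonnegative linear combinations and min gates.

We will use the following *subdivision*. Suppose that these features and profiles are linear on a polyhedral cone. Choose one argument of every min gate involved, and require it to be no larger than the other. After substituting the choices, these requirements are at most $s$ homogeneous linear inequalities. The resulting cones number at most $2^s$ and cover the original cone. The new profile is linear on each of them.

### C.2 Bounding from below

A *lower cell* is a pair $(S,X)$, where $X$ is a nonnegative matrix such that the profile of $S(X\lambda)$ is linear in $\lambda\ge0$. The columns of $X$ are feature assignments. We allow zero columns, so that every cell has at least one column.

**Lemma C.1.** *At every stage there is a finite family of lower cells with the following property. For every object $a$ of the relevant sort and type, some cell $(S,X)$ and some $\lambda\ge0$ give an object $S(X\lambda)\preceq a$ with the same profile as $a$.*

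*Proof.* At the first stage, use the loop of $\Omega_0$ and a single zero column.

**Nodes and edges.** Choose one cell for each part. Concatenate their parameter vectors, and add $n$ parameters for the object's own features. Subdivide the resulting orthant as above. Reparametrize each piece by a finite list of generators. Fact A.1(2) shows that the cells obtained from all these choices have the required property.

For the two remaining steps, let $(S_i,X_i)$ be the edge cells of the preceding stage. Write the profile of $S_i(X_i\lambda)$ as $A_i\lambda\in\mathbb R^k$, and let $X_{ij}$ be column $j$ of $X_i$.

**Sum-type bundles.** Replace each edge $e$ by an object $S_i(X_i\lambda^e)\preceq e$ with the same profile. Let $\mu_{ij}$ be the sum of $p_e\lambda^e_j$ over the edges assigned to cell $i$. For every positive edge unit $\varphi$, superadditivity and homogeneity give
$$\sum_ep_e\varphi(e)\ge\sum_{i,j}\varphi\big(S_i(\mu_{ij}X_{ij})\big).$$
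Equality holds for the units in the profile. The right side is the value of $\varphi$ on a bundle with one edge for each pair $(i,j)$ and all multipliers $1$. Its shape is fixed, and its features and profile are linear in $\mu\ge0$. Thus one cell suffices.

**Min-type bundles.** For $c\in\mathbb R^k_{\ge0}$, define
$$P_i(c)=\{\lambda\ge0:A_i\lambda\ge c\}.$$
If $X_i$ has $w_i$ columns, a vertex of $P_i(c)$ is determined by $w_i$ linearly independent tight constraints among $w_i+k$. It therefore has the form $Nc$, where $N$ belongs to a list of at most $(w_i+k)^k$ matrices that does not depend on $c$.

Let $J(c)$ be the set of pairs $(i,N)$ from these lists with $Nc\in P_i(c)$. Define the bundle
$$\beta(c)=\big(S_i(X_iNc)\big)_{(i,N)\in J(c)}.$$

We claim that every bundle $\beta$ with profile $c$ satisfies
$$\beta(c)\preceq\beta,\quad\text{and }\beta(c)\text{ has profile }c.\tag{7}$$
Take $e\in\beta$ and choose $S_i(X_i\lambda)\preceq e$ with the same profile. Then $\lambda\in P_i(c)$. This polyhedron lies in the nonnegative orthant, so $\lambda$ is a convex combination of its vertices plus a nonnegative vector. In particular, $J(c)$ is nonempty. For every positive edge unit $\varphi$, monotonicity and concavity give
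$$\varphi(e)\ge\varphi(S_i(X_i\lambda))\ge\min_{e'\in\beta(c)}\varphi(e').$$
Hence $\beta(c)\preceq\beta$. The profile of $\beta(c)$ is at most $c$ by this inequality, and at least $c$ by the definition of $P_i(c)$. This proves (7).

It remains to place these bundles in finitely many cells. Partition $\mathbb R^k_{\ge0}$ according to the signs of all coordinates of $c$, $Nc$ and $A_iNc-c$, for all listed pairs $(i,N)$. Each part is a relatively open convex cone with polyhedral closure, and $J(c)$ is a constant set $J$ on it.

Consider a part that contains the profile $c_0$ of some bundle. On its closure, each coordinate of
$$c\longmapsto\min_{(i,N)\in J}A_iNc-c$$
is concave and nonnegative. By (7), it vanishes at the relative interior point $c_0$, so it vanishes on the whole closure. There the bundle indexed by $J$ has a fixed shape, nonnegative features linear in $c$, and profile $c$. Parametrizing the closure by its generators gives a lower cell. ∎

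**Corollary C.2.** *Every dynamic program has a lower test set. If its last operation is a min aggregation, one test suffices.*

*Proof.* At the last stage, Lemma C.1 gives
$$g(a)\ge\sum_j\lambda_jg(S(X_j)),\qquad f(a)=\sum_j\lambda_jf(S(X_j))$$
for all positive $g$, where the $X_j$ are the columns of the cell chosen for $a$. Take the objects $S(X_j)$ with $f(S(X_j))>0$, over all cells, and rescale them so that $f=1$. They form a lower test set.

Now suppose that $f(v)=\min_{e\in E_\tau(v)}\psi(e)$ and $f\not\equiv0$. Apply the min-type step to the level-$(K-1)$ edge cells, keeping only $\psi$ in the profile. Then $c$ is a scalar, and $\beta(c)=c\,\beta(1)$ for $c>0$.

Let $H$ have $\beta(1)$ as its root bundle of type $\tau$. Give it zero root features, and use the loop of $\Omega_0$ for each other bundle. By (7) and Fact A.1(2), we have $f(H)=1$, and $f(a)H\preceq a$ whenever $f(a)>0$. ∎

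### C.3 Bounding from above

An *upper cell* is a pair $(S,\mathcal C)$, where $\mathcal C$ is a polyhedral cone of nonnegative feature assignments on which the profile is linear.

**Lemma C.3.** *Every dynamic program has an upper cover. If it is gate-free, one cell suffices.*

*Proof.* At each stage we construct a finite family of upper cells that does not depend on $G$ or $L$. We show that every object $a$ occurring in $G$ has a *representative* $S(x)$, with $x$ in the cone of a cell, such that $a\preceq_LS(x)$ and the profiles agree.

Put $Z_\ell=B(G)\Delta(G)^{L+\ell+1}$. At level $\ell$, the representatives will have features at most $Z_\ell$ for nodes and edges, and at most $Z_{\ell+1}$ for bundles.

At the first stage, use the ray formed by the loops of $\Omega_t$ for $t\ge0$. By Fact A.1(3), the choice $t=Z_{-1}$ represents every edge of $G$.

**Nodes and edges.** Take the product of one cell for each part and the orthant for the object's own features, and subdivide it. Fact A.1(2) supplies the representatives.

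**Min-type bundles.** Let $\psi_1,\dots,\psi_k$ be the units in the edge profile. For each $j$, choose an edge of the bundle that minimizes $\psi_j$, and let $e_j$ be a separate copy of its representative. The bundle $(e_1,\dots,e_k)$ has the same profile as the original and lies above it in $\preceq_L$.

For each $k$-tuple of edge cells, take their product and impose the linear inequalities $\psi_j(e_j)\le\psi_j(e_{j'})$ for all $j,j'$. On this cone the bundle profile is $(\psi_j(e_j))_j$, which is linear. These cells contain all the representatives just constructed.

**Sum-type bundles.** Let $S_i(x^e)$ represent the edge $e$. Let $y_i\in\mathcal C_i$ be the sum of $p_ex^e$ over the edges assigned to cell $i$. For every positive edge unit $\varphi$ with at most $L$ rounds, superadditivity gives
$$\sum_ep_e\varphi(e)\le\sum_i\varphi(S_i(y_i)).$$
Equality holds for the units in the profile. The bundle $(S_i(y_i))_i$, with multipliers $1$, is therefore a representative. It lies in the single cell with cone $\prod_i\mathcal C_i$, and its features are at most $\Delta(G)Z_\ell=Z_{\ell+1}$.

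The last stage gives an upper cover. If there are no min gates, no subdivision occurs, and each step turns one-cell families into a one-cell family. ∎

### C.4 Global minimum is the dynamic program

*Proof of Theorem 2.4.* Take the lower tests of Corollary C.2 and one center for each cell of Lemma C.3. These objects are trees that end in one-node graphs with the shape of $\Omega_1$. All their multipliers are $1$.

For each sum-type bundle with $m$ edges, change the multipliers to $1/m$ and multiply by $m$ all features in its edge objects, including their tails. By homogeneity, the resulting rooted graphs are equivalent to the original ones, and they have $\Delta=1$. Let $\mathcal T_f$ consist of these graphs and $\Omega_2$. Lemma B.3 gives the minimum loss and (3).

In case (a), there is at most one lower test and one center, so $|\mathcal T_f|\le3$.

For (b), let $W\ge s$ bound the total number of columns in the lower cells at one stage. We bound this number at the next stage.

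- A node or edge step forms at most $W^s$ products, each with $w\le s(W+1)$ parameters and at most $2^s$ pieces. A piece is cut from the orthant by at most $s$ inequalities. After slack variables are added, each extreme ray has support of size at most $s+1$ and is determined by that support. So each piece has at most $(w+s)^{s+1}$ generators.
- A sum-type step keeps the number of columns.
- A min-type step uses $W^{O(s)}$ linear forms in dimension $k\le s+1$. Their arrangement has $W^{O(s^2)}$ faces, each with at most $W^{O(s^2)}$ extreme rays.

Thus each step replaces $W$ by at most $W^{O(s^2)}$, and it multiplies the size of a shape by at most $W^{O(s)}$.

If each upper family at one stage has at most $U$ cells, each family at the next has at most $(2U)^{s+1}$. Shape sizes grow by a factor of at most $s+U+1$. There are $O(K+1)$ steps in each construction, which proves (b). ∎

## D Recurrent GNNs are exact for all iterations

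We prove Theorem 2.5. The architecture can implement (1) in one coordinate, with nonnegative weights and zero biases. This choice minimizes all the losses $\mathcal L_t$ at once. A global minimizer of their sum therefore minimizes each of them. By Theorem 2.3 and Lemma B.3,
$$
g_t=f_t\ \text{ on all graphs},\qquad D(g_t)=0,\qquad\text{for }0\le t\le2d.\tag{8}
$$

### D.1 Removing signs at all times

Give reads and aggregations weight $1$. Call a path to the output *bad* if all its weights are nonzero and either

- it starts at a neuron with nonzero bias, or
- it starts at an input and contains a negative weight.

In a gate-free circuit, a unit has positive path norm exactly when a path of nonzero weights reaches it from an input or a neuron with nonzero bias.

A gate-free circuit of defect zero has no bad path. Indeed, every unit on such a path has positive path norm. Follow the path backwards from the output. A neuron on it with zero defect has $c=R>0$, so (4) applies and all its terms vanish. Hence the neuron has zero bias, the preceding weight on the path is positive, and the preceding unit has zero defect. Reads and aggregations also preserve zero defect. The path is therefore not bad.

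Conversely, if a gate-free circuit has no bad path, then $g=g^+$. Consider the neurons joined to the output by nonzero weights. They have zero bias, and their negative weights multiply only units of path norm zero. Such units vanish by Fact A.1(3), and the claim follows by induction.

Now suppose that some unrolled network $g_t$ has a bad path. Mark its initial bias or one of its negative weights. Since weights are shared, we may delete all iterations before the path begins. If the path visits the same state coordinate twice on the same side of the mark, we may also delete the iterations between these visits. The remaining path is bad and makes at most $2d$ visits to state coordinates. It therefore lies in $g_{t'}$ for some $t'\le2d$, contradicting (8).

Thus $g_t=g_t^+$ for all $t$, and we may assume that the network is positive. Its MLPs are then linear. There are nonnegative matrices and a nonnegative vector $\omega$ with
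$$
h^0_v=U_0x_v,\qquad h_v^{t+1}=U_1h^t_v+U_2\min_{e\in E(v)}\varphi^t(e),\qquad g_t=\omega\cdot h^t,
$$
where
$$\varphi^t(e)=W_0x_e+\sum_{i=1}^rW_ih^t_{u_i(e)}.$$
Write $W_{ij}$ for row $j$ of $W_i$. Let $\psi^t(e)=\gamma\cdot x_e+\sum_if_t(u_i(e))$ be the true Bellman message.

### D.2 A minimum cannot be split

The next lemma is an exact form of the duplication argument of [10, 14].

**Lemma D.1.** *Let $\varphi_1,\dots,\varphi_m,\psi$ be positive edge units, let $\alpha_j>0$, and let $e_0$ be an edge object with $\psi(e_0)=1$. Suppose that for some constant $c$,*
$$\sum_j\alpha_j\min_{e\in\beta}\varphi_j(e)=c\min_{e\in\beta}\psi(e)$$
*for all bundles $\beta$. Then $\varphi_j=\varphi_j(e_0)\,\psi$ for every $j$.*

*Proof.* One-edge bundles give $\sum_j\alpha_j\varphi_j=c\psi$. If $\psi(e)=\psi(e')$, the bundle $(e,e')$ gives
$$\sum_j\alpha_j\min\big(\varphi_j(e),\varphi_j(e')\big)=\sum_j\alpha_j\varphi_j(e)=\sum_j\alpha_j\varphi_j(e').$$
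Hence $\varphi_j(e)=\varphi_j(e')$ for all $j$. Take $e'=\psi(e)e_0$ and use homogeneity. ∎

### D.3 Closing the induction

For $k\ge0$, define the subspace
$$
V_k=\{(y,c)\in\mathbb R^d\times\mathbb R:\ y\cdot h^t=cf_t\text{ on all graphs, for all }t\le k\}.
$$
These subspaces decrease with $k$. We have $(0,1)\notin V_0$, and $(\omega,1)\in V_d$ by (8). The dimensions of $V_0,\dots,V_d$ therefore lie between $1$ and $d$, so $V_k=V_{k+1}$ for some $k<d$. Fix this $k$, and let $V^+$ consist of the pairs $(y,c)\in V_{k+1}$ with $y\ge0$.

Take $(y,c)\in V^+$, and put $y'=U_1^\top y$ and $\alpha=U_2^\top y$. For each $t\le k$,
$$
y'\cdot h^t_v+\sum_j\alpha_j\min_{e\in E(v)}\varphi_j^t(e)=c\min_{e\in E(v)}\psi^t(e).\tag{9}
$$
Unrolling the update expresses $y'\cdot h^t_v$ as a linear function of $x_v$ plus a nonnegative combination of terms $\min_e\varphi^{t'}_j(e)$ with $t'<t$. The linear function is zero, as we see by evaluating (9) at a new root with all other features zero. So Lemma D.1 applies to the unrolled identity.

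Choose $e_0$ as follows. Each of its tails is the root of a complete $r$-ary tree of depth $t$, with one incoming edge per node. The leaves receive their edge from a copy of $\Omega_0$ and have first feature $r^{-(t+1)}$. All other features are zero. Then $\psi^t(e_0)=1$. Also $\varphi^{t'}(e_0)=0$ for $t'<t$, because these units do not see the leaves.

Lemma D.1 now gives constants $m_j$ such that
$$
y'\cdot h^t=0,\qquad\varphi^t_j=m_j\psi^t\ \text{ whenever }\alpha_j>0,\qquad c=\sum_{j:\alpha_j>0}\alpha_jm_j.
$$
Setting all features in the tails to zero shows that $W_{0j}=m_j\gamma$. Since $\gamma\ne0$, the number $m_j$ does not depend on $t$. Keeping nonzero features only in the $i$th tail shows that $W_{ij}\cdot h^t=m_jf_t$.

These identities hold for all $t\le k$, and $V_k=V_{k+1}$. Therefore
$$
(y',0)\in V^+,\qquad(W_{ij},m_j)\in V^+\quad\text{for }1\le i\le r\text{ and }\alpha_j>0.\tag{10}
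$$

Finally, we show by induction on $t$ that every $(y,c)\in V^+$ satisfies $y\cdot h^t=cf_t$. For $t=0$ this holds by definition. If it holds at time $t$, then (10) and $W_{0j}=m_j\gamma$ give
$$
y\cdot h_v^{t+1}=\sum_{j:\alpha_j>0}\alpha_jm_j\min_{e\in E(v)}\psi^t(e)=cf_{t+1}(v),
$$
where we used $m_j\ge0$ to move $m_j$ outside the minimum. Since $(\omega,1)\in V^+$, we conclude that $g_t=f_t$ for every $t\ge0$. ∎
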